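# Rotational invariant estimators for coupled signal and noise: where the oracle stops being attainable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a real symmetric $N\times N$ matrix $C$ from $M=C+OBO^{T}$, when the rotation $O$ carries the Harish-Chandra–Itzykson–Zuber (HCIZ) weight $\exp(qN\operatorname{Tr}COBO^T)$. Bun, Allez, Bouchaud and Potters proposed this model as an open extension of their work. We assume that $q$ and the spectrum of $B$ are known and that $\|B\|,\|C\|\le1$, and we ask whether the oracle rotational invariant estimator can be matched from $M$ alone as $N\to\infty$. It can for every $q\ge-10^{-4}$. For $q>0$, the gradient of an HCIZ free energy takes the place of the $\mathcal R$-transform. It cannot for any $q<-1/4$: along even $N$, the worst-case excess loss of every estimator stays bounded away from zero. For a two-level noise and a pair of two-level signal spectra, we compute the limiting minimax excess loss exactly on both sides of a Gross–Witten transition. We also give counterexamples with Wigner spectra and with multiplicative noise.

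## I. Introduction

When nothing is known about the eigenvectors of a large matrix $C$, a natural way to clean a noisy copy $M$ is to keep the eigenvectors of $M$ and modify its eigenvalues. The best choice of eigenvalues, called the oracle, depends on $C$. Ledoit and Péché [2] found that for sample covariance matrices its limit can nevertheless be computed from the data. Bun, Allez, Bouchaud and Potters [1] called this a "miracle" and extended it, by the replica method, to general rotational invariant noise.

The conclusion of [1] suggests letting the orientation of the noise depend on the signal:
$$M=C+\tilde B,\qquad \tilde B=OBO^T,\qquad \mathcal P_q(dO)\propto e^{\,qN\operatorname{Tr}(C\tilde B)}\,dO .\tag{I.1}$$
Here $dO$ is the Haar measure on $O(N)$, so $q=0$ is free addition. Positive $q$, the range proposed in [1], aligns the noise with the signal. Negative $q$ makes the noise oppose the signal. We show that the miracle survives in the whole proposed range and slightly beyond it, and that it breaks down at a finite negative coupling.

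Later work on the oracle concerns other noise models. For independent additive noise, its Bayesian meaning is studied in [3], [4], and the formulas of [1] are derived in free probability in [5]. Entrywise noise channels are treated in [6], and the self-averaging of eigenvector overlaps for Wigner noise in [7]. The measure $\mathcal P_q$ itself is much studied in the theory of matrix integrals [8]–[11], where both spectra are given. We know of no earlier result, positive or negative, on estimating an unknown $C$ in (I.1) with $q\neq0$.

Section II states the main theorem and reduces the oracle to a resolvent trace. Section III constructs the estimators, and Section IV gives the lower bounds. The longer derivations are in the appendices.

**Conventions.** We write $\tau=N^{-1}\operatorname{Tr}$, $G(z)=(z-M)^{-1}$ and $\mathfrak g(z)=\tau G(z)$. The norm $\|\cdot\|$ is the operator norm. A standard GOE matrix $W$ has density proportional to $e^{-N\operatorname{Tr}W^2/4}$. Constants $K,c$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on fixed parameters such as $q$, but not on $N$, $B$ or $C$.

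## II. The Oracle, the Regret and the Resolvent

### A. The regret of an estimator

Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $M$. If eigenvalues coincide, any measurable choice of eigenvectors is allowed. The oracle is
$$\widehat\Xi=\sum_i\hat\xi_i\,u_iu_i^T,\qquad \hat\xi_i=u_i^TCu_i .$$
An estimator $\Xi$ is any measurable function of $M$, $B$ and $q$ with values in the symmetric matrices. Its *regret* is $\mathbb E\,\tau[(\Xi-C)^2-(\widehat\Xi-C)^2]$. We set
$$\mathrm{Reg}_N(q)=\sup_{\|B\|\le1}\ \inf_{\Xi}\ \sup_{\|C\|\le1}\ \mathbb E\,\tau\big[(\Xi-C)^2-(\widehat\Xi-C)^2\big].$$
The choice $\Xi=M$ shows that $\mathrm{Reg}_N(q)\le1$.

**Theorem 1.**

1. *If $q>0$, then $\mathrm{Reg}_N(q)=O(\log\log N/\log N)$.*
2. *If $-10^{-4}\le q\le0$, then $\mathrm{Reg}_N(q)\to0$.*
3. *If $q<-1/4$, then $\liminf_{n}\mathrm{Reg}_{2n}(q)>0$. This lower limit tends to $1$ as $q\to-\infty$.*

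*The bounds in 1 and 2 are attained by rotational invariant estimators (RIEs).*

If $\Xi$ is diagonal in the basis $(u_i)$, its regret equals
$$\mathbb E\,\tau\big[(\Xi-\widehat\Xi)^2\big].\tag{II.1}$$
The same formula gives the average regret of *any* estimator when $C$ has a rotational invariant prior and $M$ has simple spectrum. Indeed, the law of $C$ given $M$ is then invariant under the reflections $u_i\mapsto-u_i$, so $\mathbb E[C-\widehat\Xi\mid M]=0$.

### B. From the resolvent to the oracle

The trace $\tau(CG(z))=N^{-1}\sum_i\hat\xi_i/(z-\lambda_i)$ only sees local averages of the $\hat\xi_i$. We first show that these averages lose little. For $x\in\mathbb R^N$ and $\eta>0$, put
$$f_i(E)=\frac1{(E-\lambda_i)^2+\eta^2},\qquad \bar x(E)=\frac{\sum_if_ix_i}{\sum_if_i},\qquad(\mathcal Sx)_i=\frac\eta\pi\int f_i(E)\,\bar x(E)\,dE .$$

**Proposition 2.** *For all real $q$, all $\|B\|,\|C\|\le1$ and $N^{-1/2}\le\eta\le1$,*
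$$\frac1N\,\mathbb E\sum_i\big(\hat\xi_i-(\mathcal S\hat\xi)_i\big)^2\le K(1+|q|)\,\eta ,$$
*where $K$ is an absolute constant.*

The proof is in Appendix B.

Now let $x\in[-1,1]^N$ be computed from the spectra of $M$ and $B$. Set $e=x-\hat\xi$ and $h(z)=N^{-1}\sum_ie_i/(z-\lambda_i)$. Since $|\bar e|\le2$, Jensen's inequality gives
$$\frac1N\sum_i(\mathcal Se)_i^2\le\frac{\eta}{\pi N}\int\bar e^{\,2}\sum_if_i\,dE\le\frac2\pi\int|\operatorname{Im}h(E+i\eta)|\,dE .$$
The range $|E|>3$ contributes $O(\eta)$. The RIE $\Xi=\sum_i(\mathcal Sx)_i\,u_iu_i^T$ therefore satisfies
$$\text{regret}\ \lesssim\ \eta+\mathbb E\sup_{|E|\le3}|h(E+i\eta)| .\tag{II.2}$$
So the oracle is attainable once $\tau(CG(z))$ can be estimated without knowing $C$.

## III. Attaining the Oracle

### A. Positive coupling

At $q=0$, the estimator of [1] rests on the relation $\tau(CG)\approx z\mathfrak g-1-\mathfrak g\,\mathcal R_B(\mathfrak g)$. To find its analogue for $q>0$, we add further noise to the data:
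$$Y=M+\sigma W,\qquad\sigma^2=\frac1{2q},\tag{III.1}$$
where $W$ is an independent standard GOE matrix. This is a Hubbard–Stratonovich transformation, and $Y/2$ is the midpoint of the Brownian bridge that underlies [8], [9]. The terms $\operatorname{Tr}(C\tilde B)$ cancel in the joint density of $(O,Y)$, which is proportional to
$$\exp\Big(qN\operatorname{Tr}(Y\tilde B)+qN\operatorname{Tr}(YC)-\tfrac{qN}2\operatorname{Tr}Y^2\Big).$$
Hence *the law of $\tilde B$ given $Y$ does not depend on $C$*. Its mean is
$$\mathcal M(Y)=\frac1{qN}\,\nabla_Y\log\int e^{\,qN\operatorname{Tr}(YOBO^T)}\,dO .$$
Averaging over $W$ alone, define
$$H(z)=\mathbb E_W\,\tau\Big[\mathcal M(Y)\Big(z+\frac{\mathfrak g(z)}{2q}-Y\Big)^{-1}\Big].$$
This function depends only on $q$ and on the spectra of $M$ and $B$.

**Theorem 3.** *Let $q>0$ and $\|B\|,\|C\|\le1$. On the disc $\mathcal D=\{|z-i(2\sigma+3)|\le1\}$,*
$$\mathbb E\sup_{z\in\mathcal D}\big|\tau(CG(z))-\big(z\mathfrak g(z)-1-H(z)\big)\big|^2\lesssim N^{-2}.\tag{III.2}$$

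The proof is in Appendix C. To deduce Theorem 1(1), choose $x\in[-1,1]^N$ so that $N^{-1}\sum_ix_i/(z-\lambda_i)$ is uniformly closest to $z\mathfrak g-1-H$ on $\mathcal D$. The vector $\hat\xi$ is a competitor, so $\varepsilon=\sup_{\mathcal D}|h|$ has mean $O(1/N)$.

We have $|h|\le4/\eta$ on $\{\operatorname{Im}z\ge\eta/2\}$. In this half-plane, the harmonic measure of $\mathcal D$ seen from $E+i\eta$ is at least $c\eta$ when $|E|\le3$. The two-constants theorem gives $|h(E+i\eta)|\le(4/\eta)\,\varepsilon^{c\eta}$. By (II.2) and Jensen's inequality, the regret is $O(\eta+\eta^{-1}N^{-c\eta})$. It remains to take $\eta=K\log\log N/\log N$ with $K$ large.

*Example: Wigner signal and noise.* Let $\tilde B$ and $M$ be linear combinations of two independent standard GOE matrices, with variances $t^2$ and $w^2$ and covariance $m$. Assume $m^2<t^2w^2$, and put $C=M-\tilde B$. The coefficient of $\operatorname{Tr}(C\tilde B)$ in the Gaussian density shows that, given $C$ and the spectrum of $\tilde B$, this is model (I.1) with
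$$2q\,(t^2w^2-m^2)=m-t^2 .\tag{III.3}$$
Moreover, $C-(1-m/w^2)M$ is a GOE matrix independent of $M$. Therefore
$$\mathbb E\,\tau\big[(\widehat\Xi-(1-m/w^2)M)^2\big]=O(1/N).\tag{III.4}$$
At $q=0$ we get $m=t^2$, which is the Wiener filter found in [1]. For $q>0$, $m$ is the only positive root of (III.3), so the data determine the filter, as Theorem 1 requires.

### B. Weak negative coupling

For $q<0$, the amplitude $\sigma$ in (III.1) is imaginary and the conditioning argument is lost. The loop equations that it implies remain true, and at weak coupling they suffice.

**Proposition 4.** *Let $-10^{-4}\le q\le0$. For each $k\ge0$ there is a function $\hat m_k$ of the spectra of $M$ and $B$ such that $\hat m_k-\tau(CM^k)\to0$ in probability, uniformly over $\|B\|,\|C\|\le1$.*

The proof is in Appendix D. To deduce Theorem 1(2), choose $x\in[-1,1]^N$ minimizing
$$\sum_k2^{-k}\min\Big(1,\Big|N^{-1}\sum_ix_i\lambda_i^k-\hat m_k\Big|\Big).$$
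The signed measure $N^{-1}\sum_ie_i\delta_{\lambda_i}$ lives on $[-2,2]$ and has total variation at most $2$. Each of its moments tends to zero in probability. By polynomial approximation, the last term of (II.2) tends to zero for every fixed $\eta$. We conclude by letting $\eta\to0$.

## IV. Lower Bounds: Some Exact Results

### A. Two-level noise

Let $N=2n$ and $J=\operatorname{diag}(I_n,-I_n)$. Take $B=tJ$, and let $C$ be conjugate to $sJ$ with $s=t\pm d$. Under strong negative coupling, signal and noise nearly cancel. The data then reveal $|s-t|$, but they do not settle which of the two is larger.

**Theorem 5.** *Let $q<0$, $0<d<t$ and $B=tJ$. Consider the minimax regret over all signals conjugate to $(t+d)J$ or to $(t-d)J$, as $n\to\infty$.*

- *If $4|q|\,t(t-d)<1$, it tends to $0$.*
- *If $4|q|\,t(t-d)>1$, it tends to*
$$\frac{2t^2}{1+\sqrt{1+1/(|q|d^2)}}\ \ \mathbb E\Big[\frac1{\cosh^2(\ell/2)}\Big]>0,\qquad\ell\sim\mathcal N(v/2,\,v).\tag{IV.1}$$

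*Here*
$$v=\frac12\log\frac{(1-r_+r_-)^2}{(1-r_+^2)(1-r_-^2)},$$
*and $r_\pm\in(0,1)$ solve $r_\pm+r_\pm^{-1}=16|q|\,t(t\pm d)-2$.*

The proof is in Appendix E. Its mechanism is the following. The eigenvalues obey $|s-t|\le|\lambda_i|\le s+t$. At weak coupling they reach the outer wall $s+t$, which reveals $s$. Beyond a transition of Gross–Witten type [12] they detach from it. The two signals then produce the same limiting spectrum, and their log-likelihood ratio stays of order one.

Theorem 1(3) follows. For $q<-1/4$ we can choose $0<d<t$ with $t+d\le1$ and $4|q|t(t-d)>1$. For fixed $t$ and $d$, we have $v\to0$ as $q\to-\infty$, so (IV.1) tends to $t^2$. Finally, $t$ can be taken arbitrarily close to $1$.

Note that $t^2$ is the loss of the uncleaned matrix $M$. In this limit, no estimator improves on the raw data in the worst case.

### B. Wigner noise

The failure is not caused by atoms in the spectra. For $q<0$, both roots of (III.3) can be admissible.

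**Theorem 6.** *Let $0<t<1/2$ and $qt^2<-1/4$. There are deterministic matrices $B_N$, of norm at most $1$, whose spectral distributions converge to the semicircle law of variance $t^2$, and for which the minimax regret over $\|C\|\le1$ has a positive lower limit.*

The proof is in Appendix F. The condition $qt^2<-1/4$, where $t^2$ is the variance of the noise, is also the one given by Theorem 5 as $d\to0$.

### C. Multiplicative noise

The same obstruction appears in the multiplicative model of [1].

**Corollary 7.** *Let $M=\sqrt C\,\tilde B\sqrt C$, with $O\sim\mathcal P_q$, $q<-1/3$ and $N=2n$. Let $B$ have eigenvalues $(4,1)$, and let $C$ range over all matrices with eigenvalues $(2,1)$ or $(4,\frac12)$. Every eigenvalue has multiplicity $n$. Then the minimax regret has a positive lower limit.*

This is proved at the end of Appendix E. In this example, even $\tau(C)$ cannot be estimated consistently.

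## V. Conclusion and open problems

The miracle of [1] does not require freeness. It holds for every positive HCIZ coupling, with no regularity assumption on the bounded spectra. It fails at sufficiently negative coupling. Proposition 2 holds for every $q$, so the cause is not a lack of self-averaging across neighbouring eigenvectors. The cause is that different oracles become compatible with the same data.

We have not settled the range $-1/4\le q<-10^{-4}$. The agreement between Theorems 5 and 6 suggests that $-1/4$ is the true threshold. We do not claim that the rate in Theorem 1(1) is optimal. Nor have we addressed the cost of evaluating $\mathcal M$, for which the methods of [21] may be useful. Finally, Theorem 3 gives the trace needed for denoising, but not the full overlap function.

## Appendix A. Reminder on integration by parts

In Appendices A–D we write $B$ for $\tilde B$. We use the invariance method of [11], [13].

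Let $A$ run over the matrices $e_ke_l^T-e_le_k^T$ with $k<l$, where $(e_k)$ is the standard basis. Expanding in coordinates gives, for all matrices $P$ and $R$,
$$\begin{aligned}\sum_A\operatorname{Tr}(A^TPAR)&=\operatorname{Tr}P\operatorname{Tr}R-\operatorname{Tr}(P^TR),\\ \sum_A\operatorname{Tr}(AP)\operatorname{Tr}(A^TR)&=\operatorname{Tr}\big((P-P^T)R\big).\end{aligned}\tag{A.1}$$
Let $\partial_A$ be the derivative along $O\mapsto e^{sA}O$, so that $\partial_AM=\partial_AB=[A,B]$. Invariance of the Haar measure gives, for smooth $\Phi$,
$$\mathbb E\,\partial_A\Phi=-qN\,\mathbb E\big[\Phi\operatorname{Tr}(A[B,C])\big].\tag{A.2}$$

## Appendix B. Proof of Proposition 2

Fix $z=E+i\eta$. Put $\gamma_i=(z-\lambda_i)^{-1}$ and $f(\lambda)=|z-\lambda|^{-2}$, and set
$$S=\sum_if_i,\qquad V=GCG^*,\qquad\Lambda=\sum_if_i(\hat\xi_i-\bar\xi)^2,\qquad Q=\operatorname{Tr}(CV)-S\bar\xi^{\,2}.$$
Here $\bar\xi=\operatorname{Tr}V/S$ is the local average of $\hat\xi$. Matrix entries are taken in the basis $(u_i)$. In this basis $B_{ij}=-C_{ij}$ for $i\neq j$, and $\sum_jC_{ij}^2\le1$.

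We have $Q=\Lambda+\sum_{i\ne j}C_{ij}^2\operatorname{Re}(\gamma_i\bar\gamma_j)$, and
$$\int\operatorname{Re}(\gamma_i\bar\gamma_j)\,dE=\frac{4\pi\eta}{(\lambda_i-\lambda_j)^2+4\eta^2}\ge0 .$$
Together with Jensen's inequality, this yields
$$\sum_i\big(\hat\xi_i-(\mathcal S\hat\xi)_i\big)^2\le\frac\eta\pi\int\Lambda\,dE,\qquad\int\Lambda\,dE\le\int Q\,dE<\infty.\tag{B.1}$$

To bound $Q$, apply (A.2) to $\Phi=\operatorname{Tr}(A^TV)/S$ and sum over $A$. The derivatives are
$$\partial_AV=G[A,B]V+V[A,B]G^*,\qquad\partial_AS=\operatorname{Tr}(A[B,f'(M)]).$$
Using (A.1) and $G-G^*=-2i\eta GG^*$, we obtain
$$2i\eta\,\mathbb E\,T=\mathbb E\Big[-\frac{\operatorname{Tr}([G,B]V)+\operatorname{Tr}(V^T[B,G^*])}S-\frac{2\operatorname{Tr}([B,f'(M)]V)}{S^2}+\frac{2qN\operatorname{Tr}([B,C]V)}S\Big],$$
where
$$T=\operatorname{Tr}(BV)-\bar\xi\operatorname{Tr}(GG^*B)=\sum_if_i(\lambda_i-E)(\hat\xi_i-\bar\xi)-Q .$$

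The traces on the right are bounded as follows.

- Each of the first two is at most $\sum_{ij}C_{ij}^2|\gamma_i-\gamma_j||\gamma_i||\gamma_j|\le2S/\eta$ in modulus.
- Since $|f'|\le2f/\eta$, we have $|\operatorname{Tr}([B,f'(M)]V)|\le4S/\eta^3$.
- The last trace equals $\sum_{ij}C_{ij}^2(\lambda_j-\lambda_i)\gamma_i\bar\gamma_j$. After symmetrizing in $i$ and $j$, its modulus is $\eta\sum_{ij}C_{ij}^2|\gamma_i-\gamma_j|^2\le4\eta S$.

For $|E|\le3$ we have $S\ge N/26$. Since $\eta\ge N^{-1/2}$,
$$|\mathbb E\,T|\le\frac2{\eta^2}+\frac{104}{N\eta^4}+4|q|N\le(106+4|q|)N .$$
By Cauchy–Schwarz, the sum in $T$ is at most $\sqrt{N\Lambda}\le(N+\Lambda)/2$. Hence
$$\mathbb EQ\le\tfrac12\mathbb E\Lambda+(107+4|q|)N\qquad(|E|\le3).$$
For $|E|>3$ we simply use $Q\le N/(|E|-2)^2$. Integrating over $E$ and applying the second inequality of (B.1) gives $\mathbb E\int\Lambda\,dE\le K(1+|q|)N$. The first inequality of (B.1) concludes. ∎

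## Appendix C. Proof of Theorem 3

Let $\zeta$ be deterministic and bounded, with $\operatorname{Im}\zeta\ge1$. Put $R=(\zeta-Y)^{-1}$ and $\omega=\zeta-\sigma^2\tau R$, so that $\operatorname{Im}\omega\ge\operatorname{Im}\zeta$. We write $\simeq$ for equality up to $O(1/N)$ in $L^2$.

*Gaussian subordination.* Condition on $O$. For bounded $X$ independent of $W$, the Gaussian Poincaré inequality gives $\operatorname{Var}_W\tau(XR)\lesssim N^{-2}$. Gaussian integration by parts gives
$$\mathbb E_W[WR]=\sigma\,\mathbb E_W[(\tau R)R+R^2/N].$$
Inserting this into $(\zeta-M)R-\sigma WR=I$, we get $\|\mathbb E_WR-G(\mathbb E_W\omega)\|\lesssim1/N$. Therefore
$$\tau(XR)\simeq\tau(XG(\omega))\qquad\text{for }X=I,\ M,\ B.\tag{C.1}$$

*Conditioning on $Y$.* The cases $X=M$ and $X=I$ give
$$\tau(BR)=\tau(MR)-\tau(CR)\simeq\omega\,\tau R-1-\tau(CR).$$
Since $C$ is deterministic, the right side is a function of $Y$. The conditional expectation is the best $L^2$ approximation by such functions. Hence
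$$\tau(BR)\simeq\mathbb E[\tau(BR)\mid Y]=\tau(\mathcal M(Y)R).\tag{C.2}$$
The errors in (C.1) and (C.2) are analytic in $\zeta$. By the mean value inequality, their supremum $\varepsilon$ over a fixed compact subset of $\{\operatorname{Im}\zeta\ge2\}$ is also $O(1/N)$ in $L^2$.

*Change of variable.* For $z\in\mathcal D$, take $\zeta=z+\sigma^2\mathfrak g(z)$. This point lies in a fixed compact set on which $\operatorname{Im}\zeta\ge\frac32\sigma+2$. By (C.1) with $X=I$,
$$|\omega-z|\le\sigma^2|\mathfrak g(z)-\mathfrak g(\omega)|+\sigma^2\varepsilon\le\tfrac13|\omega-z|+\sigma^2\varepsilon .$$
So $|\omega-z|\lesssim\varepsilon$, and $|\tau(BG(z))-\tau(\mathcal M(Y)R)|\lesssim\varepsilon$ uniformly on $\mathcal D$. We average over $W$ and use $\tau(CG)=z\mathfrak g-1-\tau(BG)$. ∎

## Appendix D. Proof of Proposition 4

For $q=0$, asymptotic freeness [14] says that every mixed moment is within $o(1)$ of its free value in probability, uniformly over bounded $B$ and $C$. The free value of $\tau(M^k)$ is $\tau(C^k)$ plus a polynomial in the moments of $B$ and the lower moments of $C$. Inverting this triangular system estimates the moments of $C$, and hence $\tau(CM^k)$.

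Now let $q<0$, and define $Y$ by (III.1) with $\sigma$ imaginary.

*Loop equations.* Let $B'$ be conjugate to $B$, and let $P$ be a word in $B'$ and $Y$. Set
$$Z_P(B')=\sum_{P=P_1B'P_2}\big[\tau(P_1)\tau(B'P_2)-\tau(P_1B')\tau(P_2)\big]+2q\,\tau([B',Y]P).$$
The sum runs over the occurrences of the letter $B'$. We claim that the true noise satisfies $\mathbb E|Z_P(B)|^2=O(1/N)$.

Let $D_A=\partial_A-\sigma^{-1}\partial^W_{[A,B]}$, where $\partial^W_X$ is the derivative in $W$ in the direction $X$. Then $D_AY=0$ and $D_AB=[A,B]$. We have $\mathbb E\,\partial_X^W\Phi=\frac N2\mathbb E[\Phi\operatorname{Tr}(WX)]$ for $X$ independent of $W$, and $1/(2\sigma)=q\sigma$. With (A.2), this gives
$$\mathbb E\,D_A\Phi=-qN\,\mathbb E\big[\Phi\operatorname{Tr}(A[B,Y])\big].$$
Take $\Phi=\operatorname{Tr}(A^TP)\overline{Z_P}$ and sum over $A$. By (A.1),
$$N^2\,\mathbb E|Z_P|^2=O(N)-\mathbb E\sum_A\operatorname{Tr}(A^TP)\,D_A\overline{Z_P}.$$
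Here $D_A\overline{Z_P}=N^{-1}\operatorname{Tr}(AP')$, where $P'$ does not depend on $A$ and $\|P'\|$ has bounded moments. By (A.1) the last term is $O(1)$, which proves the claim.

*The estimator.* Enumerate the words as $P^{(1)},P^{(2)},\dots$. Working in the eigenbasis of $M$, choose $B'$ conjugate to $B$ that minimizes
$$\Delta(B')=\sum_j2^{-j}\min\big(1,\mathbb E_W|Z_{P^{(j)}}(B')|\big).$$
Put $\hat m_k=\tau((M-B')M^k)$. By the claim, $\Delta(B')\le\Delta(B)\to0$ in probability, uniformly.

It therefore suffices to prove a deterministic statement. Consider sequences $M,B',B''$ with $\|M\|\le2$, with $B'$ and $B''$ conjugate and of norm at most $1$, and with $\Delta(B'),\Delta(B'')\to0$. We must show that $\tau((B'-B'')M^k)\to0$.

*Uniqueness.* We adapt the small-coupling argument of [11]. Let $\hat Y=Y/(2+2|\sigma|)$. Along a subsequence, the expected normalized traces of all words in $(B',\hat Y)$ and in $(B'',\hat Y)$ converge. Call the limits $\tau'$ and $\tau''$.

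Both are bounded by $1$ on words, because $\|W\|\to2$ in every $L^p$. They agree on powers of a single letter. Traces concentrate by the Gaussian Poincaré inequality, so both satisfy the loop equations exactly. The coefficient of the commutator term now has modulus
$$\epsilon=4|q|+2\sqrt{2|q|}<0.03 .$$

Let $\delta_m\le2$ be the supremum of $|\tau'(P)-\tau''(P)|$ over words $P=\hat Y^{a_1}B^{b_1}\cdots\hat Y^{a_m}B^{b_m}$ with exponents $a_j,b_j\ge0$. In the loop equation for $P$, the sum telescopes within each block $B^{b_j}$. What remains is minus the trace of $P$, together with one signed product of traces for each of the $2m-1$ cuts between blocks.

The cut after $i$ blocks produces two words. Up to cyclic permutation, they consist of $\lfloor i/2\rfloor$ and $\lfloor(2m-i)/2\rfloor$ pairs of blocks, where zero pairs means a power of one letter. The commutator produces words with $m$ and $m+1$ pairs. Thus
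$$\delta_m\le4\sum_{j=1}^{m-1}\delta_j+\epsilon\,(\delta_m+\delta_{m+1}).$$
Multiply by $10^{-m}$ and sum over $m$. Since $\frac49+11\epsilon<1$, every $\delta_m$ vanishes.

In particular, $\mathbb E_W\tau((B'-B'')Y^k)\to0$ for all $k$. For bounded $X$, Wick's formula gives
$$\mathbb E_W\tau(XY^k)=\tau(XM^k)+\sum_{j<k}c_{jk}\,\tau(XM^j)+o(1),$$
where the $c_{jk}$ are polynomials in $\sigma^2$ and the moments of $M$. Induction on $k$ concludes. ∎

## Appendix E. Proofs of Theorem 5 and Corollary 7

### 1) Reduction to a Wishart matrix with a wall

Let $\vartheta_1,\dots,\vartheta_n$ be the principal angles between the positive eigenspace of $\tilde B$ and the negative eigenspace of $C$. The two matrices split simultaneously into $2\times2$ blocks, and the eigenvalues of $M$ are
$$\pm\sqrt{d^2+y_j},\qquad y_j=L\sin^2\vartheta_j,\qquad L=4st .$$
Under the Haar measure, the variables $x_j=\sin^2\vartheta_j$ have density proportional to $\prod_{i<j}|x_i-x_j|\prod_j(x_j(1-x_j))^{-1/2}$ [15]. Also $\operatorname{Tr}(C\tilde B)=\sum_jy_j+\text{const}$. So the law of $y$ on $[0,L]^n$ is
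$$\mathbb P_L(dy)\propto\prod_{i<j}|y_i-y_j|\prod_jy_j^{-1/2}(L-y_j)^{-1/2}e^{-2|q|ny_j}\,dy.\tag{E.1}$$
The two signals correspond to $L_\pm=4t(t\pm d)$.

Let $\mathbb Q$ be the eigenvalue law of $XX^T/(4|q|n)$, where $X$ is an $n\times n$ matrix of independent standard Gaussians. Then
$$\frac{d\mathbb P_L}{d\mathbb Q}\propto\mathbf 1\{\max_jy_j<L\}\prod_j(L-y_j)^{-1/2}.\tag{E.2}$$
We use two standard facts about $\mathbb Q$.

- **(W1)** We have $\max_jy_j\to1/|q|$ in probability. The empirical measure lies outside any given weak neighbourhood of the Marčenko–Pastur law $\nu$ on $[0,1/|q|]$ with probability $O(e^{-cn^2})$ [16].
- **(W2)** For smooth compactly supported $f$, the centred sum $\sum_jf(y_j)$ is sub-Gaussian uniformly in $n$ [16]. It converges to a centred Gaussian of variance $\frac12\sum_{k\ge1}ka_k^2$, where $f\big(\frac{1+\cos\phi}{2|q|}\big)=\sum_ka_k\cos k\phi$ [17].

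The identities $C^2=s^2I$ and $(M-C)^2=t^2I$ give $\hat\xi_i=(\lambda_i^2+s^2-t^2)/(2\lambda_i)$. The two possible oracles are thus explicit functions $\widehat\Xi_\pm$ of $M$, and
$$D_n:=\tau\big[(\widehat\Xi_+-\widehat\Xi_-)^2\big]=\frac{4t^2d^2}n\sum_j\frac1{d^2+y_j}\le4t^2.\tag{E.3}$$

### 2) Weak coupling: $L_-<1/|q|$

Output $\widehat\Xi_+$ if $\max y_j>L_-$, and $\widehat\Xi_-$ otherwise. This rule never errs under $\mathbb P_{L_-}$. By (E.2), its error probability under $\mathbb P_{L_+}$ is at most
$$\exp\big(Kn-\psi(\sqrt{L_-})+\psi(\sqrt{L_+})\big),\qquad\psi(a)=-\log\mathbb Q(\max y_j\le a^2).$$
The function $\psi$ is convex, by log-concavity of the Gaussian measure. By (W1), $\psi(\sqrt{L_-})\ge cn^2$ for large $n$, while $\psi(a)\to0$ for large fixed $a$. Convexity then gives $\psi(\sqrt{L_+})\le(1-c')\psi(\sqrt{L_-})+o(1)$ for some $c'>0$. The error probability tends to zero, and by (E.3) so does the regret.

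### 3) Strong coupling: the wall is not reached

**Lemma 8.** *If $1/|q|<L'<L$, then under $\mathbb P_L$ the empirical measure tends to $\nu$ in probability, and $\mathbb P_L(\max y_j>L')\to0$.*

*Proof.* Let $p$ be a polynomial of degree less than $n$. Markov's polynomial inequality implies $\sup_I|p|\le Kn^2|I|^{-1}\int_I|p|$ on any interval $I$. The weight $w(y)=y^{-1/2}e^{-2|q|ny}$ varies by a bounded factor on subintervals of $[L/2,L]$ of length $1/n$. Hence
$$\int_0^L|p|\,w\,(L-y)^{-3/4}\,dy\le Kn^3\int_0^L|p|\,w\,dy .$$
Applying this to each variable in turn gives
$$\mathbb E_{\mathbb Q}\Big[\prod_j(L-y_j)^{-3/4};\ \max y_j<L\Big]\le(Kn^3)^n .$$
The normalizing constant in (E.2) is at least $L^{-n/2}\mathbb Q(\max y_j<L)$. By Hölder's inequality, $\mathbb P_L(F)\le e^{Kn\log n}\mathbb Q(F)^{1/3}$ for every event $F$. The bound $O(e^{-cn^2})$ of (W1) therefore holds under $\mathbb P_L$ too.

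The rest is the usual outlier argument [18, §2.6]. Given $y_2,\dots,y_n$, the unordered variable $y_1$ has density proportional to $e^{nU_n(y)}(y(L-y))^{-1/2}$, where
$$U_n(y)=\frac1n\sum_{j\ge2}\log|y-y_j|-2|q|y .$$
Put $U(y)=\int\log|y-x|\,\nu(dx)-2|q|y$. The Stieltjes transform of $\nu$ equals $2|q|$ at the edge $1/|q|$, so $U$ is strictly decreasing beyond the edge. Fix a compact interval $I\subset(1/|q|,L')$, and let $3\gamma=\min_IU-U(L')>0$.

Suppose the empirical measure of $y_2,\dots,y_n$ is close enough to $\nu$, and $n$ is large. Truncating the logarithm from below shows that $\sup_{[L',L]}U_n\le U(L')+\gamma$. The function $x\mapsto\int_I\log|y-x|\,dy$ is continuous, so the average of $U_n$ over $I$ is at least $U(L')+2\gamma$. Jensen's inequality then bounds the conditional probability of $y_1>L'$ by $Ke^{-\gamma n}$. A union bound concludes. ∎

### 4) Strong coupling: the minimax regret

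Assume $L_->1/|q|$, and fix $L'\in(1/|q|,L_-)$. As in [19], we write the likelihood ratio through linear statistics. Let $f_\pm$ be smooth, compactly supported, and equal to $-\frac12\log(L_\pm-y)$ on $[0,L']$. Let $T_\pm$ be $\sum_jf_\pm(y_j)$, centred under $\mathbb Q$.

For $y=(1+\cos\phi)/(2|q|)$, the quantity $L_\pm-y$ is proportional to $|1-r_\pm e^{i\phi}|^2$. Therefore
$$f_\pm(y)=\text{const}+\sum_{k\ge1}\frac{r_\pm^k}k\cos k\phi .$$
By (W2), the pair $(T_+,T_-)$ is asymptotically Gaussian and has bounded exponential moments. Write $v_\pm$ for the limiting variances. The limiting variance of $T_+-T_-$ is
$$\frac12\sum_{k\ge1}\frac{(r_+^k-r_-^k)^2}k=v .$$

By Lemma 8 and (W1), the event $\{\max y_j\le L'\}$ has probability tending to one under all three laws. On this event, $d\mathbb P_{L_\pm}/d\mathbb Q$ is a constant multiple of $e^{T_\pm}$. By uniform integrability, the constant tends to $e^{-v_\pm/2}$. Le Cam's third lemma now gives
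$$\ell_n:=\log\frac{d\mathbb P_{L_+}}{d\mathbb P_{L_-}}\ \Longrightarrow\ \mathcal N(\pm v/2,\,v)\quad\text{under }\mathbb P_{L_\pm}.\tag{E.4}$$
Under both laws, Lemma 8 also gives, in probability,
$$D_n\to4t^2d^2\int\frac{\nu(dy)}{d^2+y}=\frac{8t^2}{1+\sqrt{1+1/(|q|d^2)}}.$$

Give the two values of $s$ equal prior weight, and rotate $C$ uniformly. The eigenvectors of $M$ then carry no information on $s$, so the posterior probability of $s=t+d$ is $p=1/(1+e^{-\ell_n})$. By (II.1), the Bayes estimator is $p\,\widehat\Xi_++(1-p)\widehat\Xi_-$. Its average regret is $\mathbb E[p(1-p)D_n]$, which tends to (IV.1). This bounds the minimax regret from below.

The Bayes estimator is rotational invariant, so its regret is constant on each of the two orbits. The two values are $\mathbb E_+[(1-p)^2D_n]$ and $\mathbb E_-[p^2D_n]$. By the symmetry of (E.4) they have the same limit, which gives the matching upper bound. ∎

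### 5) The multiplicative model

In Corollary 7, the matrices again split into $2\times2$ blocks. For both signals, each block of $M$ has determinant $8$ and trace $6+y_j$. Here $y_j=L\sin^2\vartheta_j$, and $\vartheta_j$ is a principal angle between the top eigenspace of $\tilde B$ and the bottom eigenspace of $C$. The two signals give $L=3$ and $L=21/2$.

Since $\operatorname{Tr}(C\tilde B)=\operatorname{Tr}M$, the law of $y$ is (E.1). For $q<-1/3$, both values of $L$ exceed $1/|q|$, so (E.4) holds with a finite variance. Under the prior above, every test between the two signals therefore errs with probability bounded below.

The two values of $\tau(\widehat\Xi)=\tau(C)$ are $3/2$ and $9/4$. By (II.1) and Cauchy–Schwarz, the average regret is at least $\mathbb E(\tau\Xi-\tau C)^2$. This is bounded below, since otherwise thresholding $\tau\Xi$ would give a test with vanishing error along a subsequence. ∎

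## Appendix F. Proof of Theorem 6

Let $a=1/(4|q|)$, so that $a<t^2$. For small $\delta>0$, set
$$m_\pm=a\pm\delta,\qquad t^2w^2=2at^2-a^2+\delta^2 .$$
Then $t^2w^2-m_\pm^2=2a(t^2-m_\pm)>0$, so both $m_+$ and $m_-$ solve (III.3). The variance of $C$ is $w^2-2m_\pm+t^2$. It tends to $t^2-a^2/t^2<1/4$ as $\delta\to0$.

Choose a sign uniformly, and draw $(\tilde B,M)$ from the corresponding Gaussian law of Section III.A. Let $B$ be the diagonal matrix of ordered eigenvalues of $\tilde B$. The statistician sees $(B,M)$. The eigenvectors of $M$ are uniform and independent of the sign and of both spectra, so only the two spectra are informative.

*The sign cannot be reliably detected.* We count invariant polynomials, in the spirit of [20]. By Mehler's formula, the density of $(\tilde B/t,M/w)$ with respect to two independent standard GOE matrices is
$$\sum_k\varrho_\pm^k\,\Pi_k,\qquad\varrho_\pm=\frac{m_\pm}{tw}.$$
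Here $\Pi_k$ is the kernel of the projection onto the $k$-th Wiener chaos.

Passing to the spectra averages each argument over conjugation. This replaces $\Pi_k$ by the projection onto the invariant part of that chaos. The dimension of this part is that of the homogeneous symmetric polynomials of degree $k$ in $N$ variables, which is at most the partition number $p(k)$. The two spectral likelihood ratios are therefore at squared $L^2$ distance at most
$$\sum_kp(k)\,(\varrho_+^k-\varrho_-^k)^2 ,$$
uniformly in $N$.

As $\delta\to0$, both $\varrho_\pm$ tend to $\sqrt{a/(2t^2-a)}<1$. Since $p(k)$ grows subexponentially, the sum tends to zero. Fix $\delta$ so that the total variation distance is at most $1/2$ for all $N$. Every test of the sign then errs with probability at least $1/4$.

*Conclusion.* Given any estimator $\Xi$, guess the sign for which $(1-m_\pm/w^2)M$ is closer to $\Xi$. When this guess is wrong, the normalized squared distance from $\Xi$ to the correct multiple of $M$ is at least $\delta^2\tau(M^2)/w^4$. By (III.4) and $\tau(M^2)\to w^2$,
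$$\mathbb P\Big(\tau\big[(\Xi-\widehat\Xi)^2\big]\ge\frac{\delta^2}{2w^2}\Big)\ge\frac14-o(1),$$
uniformly in $\Xi$.

Now condition on the event that $\|B\|,\|C\|\le1$ and that the spectral distribution of $B$ is within Lévy distance $\epsilon_N$ of the semicircle law. If $\epsilon_N\to0$ slowly enough, this event has probability $1-o(1)$. It depends only on the spectra of $B$ and $C$. Given $B$, we thus still have model (I.1), with a rotational invariant prior on $\{\|C\|\le1\}$.

By (II.1), the Bayes regret averaged over $B$ is at least $\delta^2/(8w^2)-o(1)$. Some admissible $B_N$ has Bayes regret at least this average, and its minimax regret is no smaller. ∎
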